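# Attainable almost sure error rates of nonlinear importance sampling in state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear importance sampling (NIS) approximates a posterior distribution with $M$ weighted samples, after clipping the $M_c$ largest weights. Míguez, Mariño and Vázquez proved that its error is almost surely $O(M^{-1/2+\epsilon})$ when the weights are bounded and unbiased and $M_c\le\sqrt M$. We determine which decreasing sequences can replace $M^{-1/2+\epsilon}$, assuming only that the weights are unbiased. The answer is a series test. A single clipping rule attains every rate that passes the test, both for the given distribution of the weighted samples and for its small perturbations. If a rate fails the test, no estimator based on the weighted samples attains it on all those perturbations. The critical value of the series gives the best almost sure constant, up to factors that do not depend on the rate or on the tail of the weights. We also show that $M_c=\lceil 3\log\log M\rceil$ yields, for every model, a rate whose order cannot be improved.

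**Keywords:** importance sampling; population Monte Carlo; state-space models; almost sure convergence; heavy tails; minimax lower bounds.

## 1. Introduction

Bayesian inference on the static parameters of a state-space model is difficult because the likelihood can rarely be evaluated. A particle filter supplies an unbiased estimate of it, which can be used inside a Markov chain [1] or an importance sampler. In the second case the weights are often very uneven. The nonlinear population Monte Carlo (NPMC) method of Koblents and Míguez [2] addresses this by lowering the $M_c$ largest of the $M$ weights to a common level. One iteration of that method is called nonlinear importance sampling (NIS).

Míguez, Mariño and Vázquez [3, Theorem 1] analysed NIS with a fixed number of particles in the filter. They assumed bounded observation densities, a bounded prior-to-proposal ratio and $M_c\le\sqrt M$. For a bounded test function and any $\epsilon>0$, they bounded the error by $VM^{-1/2+\epsilon}$, where $V$ is almost surely (a.s.) finite. This leaves three questions open:

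- What happens when the weights are unbounded, and possibly have infinite variance?
- Exactly which sequences can replace $M^{-1/2+\epsilon}$?
- Could another way of processing the weights converge faster than clipping?

In this paper we answer these questions. To each weight distribution and each sequence $a_M\downarrow0$ we associate a number $\Lambda(a)\in[0,\infty]$, the critical value of an explicit series. Our main results, Theorems 2 and 3, show that the best possible value of $\limsup_M \mathrm{error}_M/a_M$ is of order $\Lambda(a)$. The upper bound is achieved for all sequences $a$ by one clipping rule, which uses a bound on the tail of the weights. The lower bound holds, in a local minimax sense, for every estimator computed from the weighted samples. Theorem 1 gives a rate for a rule that needs no information about the model. Theorem 4 shows that, for bounded observation densities, the conclusion of [3] holds exactly when all moments of the weights are finite.

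Other weight transformations are studied in [4–7]. Deviation bounds for means clipped at order statistics appear in [8]. At a fixed sample size, the closest results to ours are those of Dang, Lee, Song and Valiant [9], who find the optimal error of mean estimation near any distribution, and of Block and Shetty [10], who treat normalising constants. Our function $\psi$ is a version of their error functionals, and our truncated linear perturbations resemble those of [9]. Their lower bounds allow the difficult distribution to change with the sample size, so they do not yield a.s. statements. The use of prior information to handle all confidence levels at once follows Devroye et al. [11].

Laws of the iterated logarithm without a variance go back, in the form relevant here, to Klass [12]. The effect of removing extreme terms is studied in [13, 14], and Einmahl and Li [15] express the a.s. constant of an ordinary sum as the critical value of a series. Those papers concern particular statistics. Iterated logarithm lower bounds for arbitrary procedures are known in parametric models [16–18], and we borrow from Duchi and Haque [18] the idea of accumulating the errors of successive binary tests. To our knowledge, the a.s. rates attainable under an arbitrary weight distribution have not been characterised before.

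Section 2 describes the model and Section 3 the algorithm. Section 4 contains the results and their proofs. Section 5 works out the rates for a family of examples, and Section 6 concludes.

## 2. Background and problem statement

### 2.1. State-space model

The hidden state $\{\mathbf x_n\}_{n\ge0}$ is a Markov chain whose kernels depend on a parameter $\theta$ in a Borel set $\mathsf S\subseteq\mathbb R^d$, which need not be compact. Given the states, the observations are independent with densities $l_{n,\theta}(\mathbf y_n|\mathbf x_n)$. The data $\mathbf y_1,\dots,\mathbf y_R$ are fixed throughout. We write $\ell(\theta)$ for their likelihood and $p_0$ for the prior density.

### 2.2. Monte Carlo approximation of the likelihood

A bootstrap filter with $N$ particles produces predictive samples $\tilde{\mathbf x}_n^1,\dots,\tilde{\mathbf x}_n^N$ at each time $n$. The resulting estimate

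$$\ell^N(\theta)=\prod_{n=1}^R\frac1N\sum_{i=1}^N l_{n,\theta}(\mathbf y_n|\tilde{\mathbf x}_n^i)$$

is nonnegative and unbiased [19, Section 7.4]. We keep $N$ fixed.

### 2.3. Problem statement

Write $(f,\nu)=\int f\,d\nu$ and $Z=\int\ell p_0\,d\theta$. The posterior is $\mu(d\theta)=Z^{-1}\ell(\theta)p_0(\theta)\,d\theta$. Let $\mathcal F$ be the set of measurable functions $f:\mathsf S\to[0,1]$. Results for other bounded functions follow by an affine change. For an approximation $\mu^M$ of $\mu$, put

$$\mathcal E_M(f)=|(f,\mu^M)-(f,\mu)|.$$

A *rate* is a positive, nonincreasing sequence $a=(a_M)$ that tends to zero. We ask for which rates one can have $\mathcal E_M(f)\le Va_M$ for all $M$, with $V<\infty$ a.s.

## 3. Algorithm

Given a proposal density $q$ on $\mathsf S$, NIS proceeds as follows.

1. Draw $\theta^1,\dots,\theta^M$ independently from $q$.
2. Run an independent filter for each sample and set $\tilde w^i=\ell^N(\theta^i)p_0(\theta^i)/q(\theta^i)$.
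3. Sort the weights as $\tilde w_{(1)}\ge\dots\ge\tilde w_{(M)}$, choose $M_c\in\{1,\dots,M\}$, and set $\hat w^i=\min(\tilde w^i,\tilde w_{(M_c)})$.
4. Return $\mu^M=\sum_i\hat w^i\delta_{\theta^i}/\sum_i\hat w^i$. If every $\hat w^i$ is zero, use equal weights.

The choice $M_c=1$ is standard importance sampling. Besides deterministic choices of $M_c$, we study the *envelope rule*

$$M_c^\star=1+\max\Big\{1\le k<M:\ \tilde w_{(k)}>\tilde Q\Big(\frac{k}{8M}\Big)\Big\},\qquad\max\emptyset=0,\tag{1}$$

where $\tilde Q(u)=\inf\{t\ge0:P(\tilde w^1>t)\le u\}$. It clips just enough weights to cover every order statistic that is implausibly large for its rank. Remark 2 shows that a suitable upper bound can be used instead of $\tilde Q$.

## 4. Analysis

### 4.1. Notation

Put $W_i=\tilde w^i/Z$ and $X_i=(\theta^i,W_i)$. The sample of size $M$ consists of the first $M$ terms of one i.i.d. sequence, and $W_{(k)}$ is its $k$-th largest weight. A generic term is $X=(\theta,W)$, with law $P$. For $t,u>0$ define

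$$Q(u)=\inf\{t\ge0:P(W>t)\le u\},\qquad b(t)=E(W-t)_+,\qquad\beta(u)=b(Q(u)),$$

$$\phi_t=\min(W/t,1),\qquad v(t)=E\phi_t^2,\qquad u_0=P(W>0),$$

with $b(0)=EW$. The central quantity is

$$\psi(u)=\sup\{E[Wh(X)]:\ 0\le h\le1,\ Eh(X)^2\le u\}.$$

By Lemma 1 below, $\psi$ maps $(0,u_0)$ bijectively onto $(0,1)$. We call the inverse $I$, and set $I(\epsilon)=1$ for $\epsilon\ge1$.

For a bounded measurable function $H$ of $X$, let

$$dP_H=\frac{e^H\,dP}{Ee^H},\qquad (f,\mu_H)=\frac{E[We^Hf(\theta)]}{E[We^H]}.$$

An i.i.d. sample from $P_H$ is again an importance sample with random weights. Its proposal is the $\theta$-marginal of $P_H$ and its target is $\mu_H$. Under $P_H$, the error $\mathcal E_M(f)$ is measured from $(f,\mu_H)$, while rule (1) keeps the quantiles of $P$. The symbol $E$ without a subscript refers to $P$.

### 4.2. Assumption and preliminary results

The following is in force throughout.

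**Assumption 1.** We have $0<Z<\infty$, and $q>0$ wherever $\ell p_0>0$. The estimate $\ell^N(\theta)$ is nonnegative, with conditional mean $\ell(\theta)$ given $\theta$.

Consequently $EW=1$ and $E[Wf(\theta)]=(f,\mu)$.

**Lemma 1.**

(i) For $0<u<u_0$ there is a unique $\tau=\tau(u)$ with $v(\tau)=u$. It increases to infinity as $u\downarrow0$, and
$$\psi(u)=E[W\phi_\tau]=b(\tau)+u\tau.\tag{2}$$
For $u\ge u_0$ we have $\psi(u)=1$.

(ii) The function $\psi$ is an increasing bijection from $(0,u_0)$ onto $(0,1)$. For $c\ge1$ and $0<\epsilon<1$,
$$\psi(cu)\le\sqrt c\,\psi(u),\qquad I(\epsilon/c)\le I(\epsilon)/c^2.$$
Moreover $\psi(u)\ge\sqrt u$ for $u\le1$, and $\psi(u)\le\|W\|_2\sqrt u$.

(iii) $\beta(u)\le\int_0^uQ(s)\,ds\le\psi(u)$.

(iv) Suppose $|H|\le\eta$, and let $\psi_H$ be the function $\psi$ of the weight $W/E_HW$ under $P_H$. Then $e^{-2\eta}\le dP_H/dP\le e^{2\eta}$ and $\psi_H\le e^{3\eta}\psi$.

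**Proof.** (i) The function $v$ is continuous, with limits $u_0$ at zero and $0$ at infinity. Wherever $v(t)<u_0$ we have $P(0<W<t)>0$, so both $v(t)$ and $E[W\phi_t]$ are strictly decreasing there. This gives the claims about $\tau$. For admissible $h$, the Cauchy–Schwarz inequality yields

$$E[Wh]\le b(\tau)+\tau E[\phi_\tau h]\le b(\tau)+u\tau,$$

with equality at $h=\phi_\tau$. For $u\ge u_0$, take $h=\mathbf 1\{W>0\}$.

(ii) Dividing an admissible $h$ by $\sqrt c$ proves the first inequality. Since $\psi$ is monotone, it is therefore continuous. By (2) it is strictly increasing on $(0,u_0)$, and it tends to $0$ at $0$ by dominated convergence. Inverting gives the inequality for $I$. The last two bounds follow from $h\equiv\sqrt u$ and from Cauchy–Schwarz.

(iii) If $U$ is uniform on $(0,1)$, then $Q(U)$ has the law of $W$. Hence $\beta(u)=\int_0^u(Q(s)-Q(u))\,ds$. Also $\int_0^uQ\le\min\{1,\ ut+b(t)\}$ for every $t$. Now use (i).

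(iv) The density bound is immediate. If $E_Hh^2\le u$, then $Eh^2\le e^{2\eta}u$. Therefore $E[We^Hh]/E[We^H]\le e^{2\eta}\psi(e^{2\eta}u)\le e^{3\eta}\psi(u)$. ∎

The clipping level depends on the sample, so we need a bound that is uniform in that level. For $g\in\mathcal F$, let $S_M^g(t)=\sum_{i\le M}g(\theta^i)(W_i\wedge t)$.

**Lemma 2.** Let $g\in\mathcal F$, $\tau>0$ and $nv(\tau)\le x$. Then

$$P\Big\{\max_{M\le n}\ \sup_{0\le t\le\tau}|S_M^g(t)-ES_M^g(t)|\ge3.1\,\tau x\Big\}\le4e^{-x}.$$

**Proof.** Call the inner supremum $\Gamma_M$. It is the norm of a sum of independent centred elements of $C[0,\tau]$, hence a submartingale. Let $\zeta_i$ be independent random signs. Symmetrisation [20, Lemma 2.3.1] gives

$$Ee^{\Gamma_n/(2\tau)}\le E\exp\Big(\tau^{-1}\sup_{t\le\tau}\Big|\sum_{i\le n}\zeta_ig(\theta^i)(W_i\wedge t)\Big|\Big).$$

Condition on the sample and relabel it so that $W_1\le\dots\le W_n$. Put $z_i=g(\theta^i)(W_i\wedge\tau)/\tau\in[0,1]$. Then $g(\theta^i)(W_i\wedge t)/\tau=c_iz_i$, where $c_i=\min\{1,t/(W_i\wedge\tau)\}$, and $c_i=1$ if $W_i=0$.

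Since $1\ge c_1\ge\dots\ge c_n\ge0$, summation by parts bounds the exponent by $\max_k|\sum_{i\le k}\zeta_iz_i|$. By Lévy's maximal inequality, the conditional expectation is at most

$$2E_\zeta e^{|\sum_i\zeta_iz_i|}\le4\prod_i\cosh z_i.$$

On $[0,1]$ we have $\cosh z\le1+0.55z^2$. Thus $Ee^{\Gamma_n/(2\tau)}\le4e^{0.55x}$, and Doob's inequality finishes the proof. ∎

We also use two Chernoff bounds. For a binomial variable $Y$, Markov's inequality applied to $e^{\pm Y}$ gives

$$P(Y\ge ey)\le e^{-y}\ \text{ if }EY\le y,\qquad P(Y<k)\le e^{-0.89k}\ \text{ if }EY\ge3k.\tag{3}$$

An *estimator* is any sequence of real measurable functions $T_M(X_1,\dots,X_M)$. It may use an independent random seed, and it may be designed with full knowledge of $P$ and $f$. The next lemma hides infinitely many signs in one distribution, so that a given estimator gets infinitely many of them wrong. We write $J(H)=(f,\mu_H)$.

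**Lemma 3.** Let $f\in\mathcal F$, $0<\eta\le1/10$ and $0=n_0\le n_1\le n_2\le\cdots\to\infty$. Let $H_0,h_1,h_2,\dots$ be measurable functions of $X$, and put $\rho_k=\sum_{i\ge k}|h_i|$. Assume that $|H_0|+\rho_1\le\eta$ and

$$\sum_kn_kE\rho_{k+1}^2<\infty,\qquad\sum_k\exp(-n_kEh_k^2)=\infty.\tag{4}$$

For $\xi\in\{-1,1\}^{\mathbb N}$, let $H_k^\xi=H_0+\sum_{i\le k}\xi_ih_i$ and $H^\xi=\lim_kH_k^\xi$. Then for every estimator there is a $\xi$ such that, under i.i.d. sampling from $P_{H^\xi}$, almost surely

$$\xi_k\big(T_{n_k}-J(H_{k-1}^\xi)\big)\le0\quad\text{for infinitely many }k.$$

**Proof.** Suppose $|H|\le\eta$ and $|G|\le\eta$, and put $\bar G=G-E_HG$. We use Lemma 1(iv) and the inequality $e^y\le1+y+e^{2\eta}y^2/2$ for $|y|\le2\eta$. They give

$$E_H\bar G^2\le\tfrac54EG^2,\qquad\log E_He^{\pm\bar G}\le\tfrac12e^{4\eta}EG^2\le\tfrac34EG^2.\tag{5}$$

Consider an auxiliary experiment. The signs $\xi_k$ are independent and uniform. Given the signs, the $X_i$ are independent, with law $P_{H_k^\xi}$ for $n_{k-1}<i\le n_k$. Let $\mathcal G_k$ be generated by the seed, $\xi_1,\dots,\xi_k$ and $X_1,\dots,X_{n_k}$. Let $A_k\in\mathcal G_k$ be the event that $\xi_k(T_{n_k}-J(H_{k-1}^\xi))\le0$.

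Condition on $\mathcal G_{k-1}$, and write $H=H_{k-1}^\xi$ and $n=n_k-n_{k-1}$. The sign $\xi_k$ is still uniform. Given $\xi_k=\pm1$, the $k$-th block has density

$$L_\pm=\exp\big(\pm S-n\log E_He^{\pm\bar h_k}\big)$$

with respect to $P_H^{\otimes n}$, where $S$ is the sum of $\bar h_k(X_i)$ over the block. For each value of the block, at least one of the two signs produces $A_k$. Put $z=nEh_k^2$. Jensen's inequality and (5) give

$$\Pr(A_k|\mathcal G_{k-1})\ge\tfrac12E_H\min(L_+,L_-)\ge\tfrac12e^{-\sqrt{5z/4}-3z/4}\ge\tfrac12e^{-5/4}\exp(-n_kEh_k^2).$$

These lower bounds are deterministic and have an infinite sum. Successive conditioning gives $\Pr(\bigcap_{k\ge k_0}A_k^c)=0$ for every $k_0$. By Fubini's theorem we can fix a $\xi$ for which the $A_k$ a.s. occur infinitely often in the auxiliary experiment.

It remains to pass to i.i.d. sampling. Take $H=H_k^\xi$ and $G=H^\xi-H_k^\xi$. By Jensen's inequality and (5), the Hellinger affinity of $P_{H_k^\xi}$ and $P_{H^\xi}$ is

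$$\frac{E_He^{\bar G/2}}{(E_He^{\bar G})^{1/2}}\ge\exp\big(-\tfrac38E\rho_{k+1}^2\big).$$

By (4), the product of these affinities over all sample indices is positive. Kakutani's theorem [21] states that two product measures with equivalent factors and a positive product of affinities are equivalent. The auxiliary law and $P_{H^\xi}^{\otimes\mathbb N}$ therefore have the same null sets. This remains true after adjoining the seed. ∎

### 4.3. Error rates for arbitrary weights

Define $r_M=\psi(\log\log M/M)$ for $M\ge16$, and $r_M=r_{16}$ for smaller $M$.

**Theorem 1.** Let $f\in\mathcal F$.

(a) Let $m\ge1$ be an integer and $x\ge1$. With probability at least $1-10e^{-x}$,
$$\mathcal E_M(f)\le2\beta(6M_c/M)+13\,\psi(x/M)\tag{6}$$
simultaneously for all integers $m\le M\le2m$ and $ex\le M_c\le M$.

(b) Almost surely, for all large $M$ and all $3\log\log M\le M_c\le M$,
$$\mathcal E_M(f)\le2\beta(6M_c/M)+14\,r_M.$$
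In particular, $M_c=\lceil3\log\log M\rceil$ gives $\limsup_M\mathcal E_M(f)/r_M\le23$ a.s.

**Proof.** (a) Put $u=x/(2m)$. If $u\ge u_0$, then $\psi(x/M)=1$ and there is nothing to prove. Otherwise let $\tau=\tau(u)$, $\hat t=W_{(M_c)}$ and

$$D_M(t)=\Big|\frac{S_M^f(t)}M-(f,\mu)\Big|+\Big|\frac{S_M^1(t)}M-1\Big|.$$

The identity

$$(f,\mu^M)-(f,\mu)=\frac{S_M^f(\hat t)}M-(f,\mu)+(f,\mu^M)\Big(1-\frac{S_M^1(\hat t)}M\Big)$$

holds even if $S_M^1(\hat t)=0$. It shows that $\mathcal E_M(f)\le D_M(\hat t)$. We now discard three exceptional events.

First, apply Lemma 2 with $n=2m$ to $g=f$ and $g=1$. We have $|ES_M^g(t)/M-(g,\mu)|\le b(t)$, and (2) gives $\tau x/M\le2u\tau\le2\psi(x/M)$. Outside an event of probability $8e^{-x}$, therefore,

$$D_M(t)\le2b(t)+12.4\,\psi(x/M)\qquad(t\le\tau,\ m\le M\le2m).$$

Second, the number of $i\le2m$ with $W_i>\tau$ has mean at most $2mv(\tau)=x$. By (3) it is less than $ex$ outside an event of probability $e^{-x}$. In that case $\hat t\le\tau$.

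Third, $P(W\ge Q(s))\ge s$ for $s<1$. By (3), the $k$-th largest of $W_1,\dots,W_m$ falls below $Q(3k/m)$ with probability at most $e^{-0.89k}$, provided $3k<m$. If $3k\ge m$, then $Q(3k/m)=0$. Since $\sum_{k\ge ex}e^{-0.89k}\le e^{-x}$, outside an event of probability $e^{-x}$ we have $\hat t\ge Q(3M_c/m)\ge Q(6M_c/M)$ for all $M$ and $M_c$ under consideration.

Together, these bounds give

$$D_M(W_{(M_c)})\le2\beta(6M_c/M)+13\,\psi(x/M).\tag{7}$$

(b) Take $m=2^j$ and $x=1.1\log\log m$. Then $ex\le3\log\log M$, and the exceptional probabilities are summable in $j$. Apply the Borel–Cantelli lemma and Lemma 1(ii), noting that $13\sqrt{1.1}<14$. For the last claim, $6M_c\le19\log\log M$ eventually. Lemma 1 then gives $2\beta(6M_c/M)\le2\sqrt{19}\,r_M<9r_M$. ∎

**Remark 1.** The error vanishes for fixed $N$, so the exact approximation property of [3] needs no boundedness assumption. If the samples are regenerated for each $M$, apply (a) with $m=M$ and $x=1.1\log M$. Then (b) holds with $\log M$ in place of $\log\log M$. By conditioning on the past, this version also holds at any fixed iteration of NPMC whose proposal satisfies Assumption 1, with $\beta$ and $\psi$ computed for that proposal.

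### 4.4. A series test for the attainable rates

For a rate $a$, let $m_j=\min\{M:a_M\le2^{-j}\}$. This is the sample size at which $a$ demands accuracy $2^{-j}$. Define

$$\Lambda(a)=\inf\Big\{\lambda>0:\ \sum_{j\ge1}\exp\big(-m_jI(\lambda2^{-j})\big)<\infty\Big\},\qquad\inf\emptyset=\infty.\tag{8}$$

The next two theorems are our main results.

**Theorem 2.** Let $f\in\mathcal F$ and $|H|\le1/10$, and sample from $P_H$.

(a) With the envelope rule (1), for all integers $m\ge1$ and all $0<\epsilon<1$,
$$P_H\Big\{\sup_{M\ge m}\mathcal E_M(f)>51\epsilon\Big\}\le28\,e^{-mI(\epsilon)}.\tag{9}$$
Consequently, for every rate $a$,
$$\limsup_{M\to\infty}\frac{\mathcal E_M(f)}{a_M}\le102\,\Lambda(a)\quad\text{a.s.}$$

(b) If $\Lambda(a)<\lambda<\infty$, the deterministic choice $M_c=\min\{M,\lceil3MI(2\lambda a_M)\rceil\}$ gives $\limsup_M\mathcal E_M(f)/a_M\le63\lambda$ a.s.

**Proof.** (a) Fix $x\ge1$. We claim that, with probability at least $1-14e^{-x}$,

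$$\mathcal E_M(f)\le51\,\psi(x/M)\qquad(m\le M\le2m).\tag{10}$$

By Lemma 1(iv), we need only consider those $M$ for which $\psi_H(x/M)<1/2$. For them, $x/M<\min\{1/4,P_H(W>0)\}$. Hence $k_0=\lceil ex\rceil\le4x<M$, and (7) is available for the normalised weights $W_i/E_HW$. Outside an event of probability $10e^{-x}$, the quantity $D_M$ for clipping at rank $k_0$ is thus at most

$$(2\sqrt{24}+13)\,\psi_H(x/M)\le23e^{0.3}\psi(x/M).$$

Next we compare the rank $M_c^\star$ with $k_0$. Suppose $W_{(k)}>Q(k/(8M))$ for some $M\in[m,2m]$. Then at least $k$ of the first $2m$ weights exceed $Q(k/(8m))$. Under $P_H$ the expected number of such weights is at most $e^{0.2}k/4\le k/e$. By (3), the probability that this happens for some $k\ge k_0$ is at most $\sum_{k\ge k_0}e^{-k/e}\le4e^{-x}$. Otherwise $M_c^\star\le k_0$.

If $M_c^\star<k_0$, the two clipped weight vectors differ only at ranks $i<k_0$. By (1), the larger of the two weights at rank $i$ is

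$$W_{(i\vee M_c^\star)}\le Q\Big(\frac{i\vee M_c^\star}{8M}\Big)\le Q\Big(\frac i{8M}\Big).$$

The $\ell^1$ distance between the vectors is therefore at most

$$\sum_{i<k_0}Q\Big(\frac i{8M}\Big)\le8M\int_0^{x/M}Q(s)\,ds\le8M\psi(x/M).$$

As $E_HW\ge e^{-0.2}$, passing from $k_0$ to $M_c^\star$ increases $D_M$ by at most $16e^{0.2}\psi(x/M)$. Since $23e^{0.3}+16e^{0.2}<51$, this proves (10).

Inequality (9) is trivial if $mI(\epsilon)<1$. Otherwise apply (10) on each interval $[2^im,2^{i+1}m]$, $i\ge0$, with $x=2^imI(\epsilon)$. There $\psi(x/M)\le\epsilon$, and the exceptional probabilities sum to at most $28e^{-mI(\epsilon)}$.

Finally, let $\lambda>\Lambda(a)$ and use (9) with $m=m_j$ and $\epsilon=\lambda2^{-j}$. By Borel–Cantelli, a.s. for all large $j$ and all $m_j\le M<m_{j+1}$,

$$\mathcal E_M(f)\le51\lambda2^{-j}\le102\lambda a_M.$$

Let $\lambda$ decrease to $\Lambda(a)$.

(b) Convergence of the series implies $m_jI(\lambda2^{-j})\to\infty$. Apply Theorem 1(a) under $P_H$ with $m=2^im_j$ and $x=mI(\lambda2^{-j})$. The exceptional probabilities are summable over $i\ge0$ and large $j$.

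For $M\in[m,2m]\cap[m_j,m_{j+1})$ and large $j$, we have

$$M_c\ge ex,\qquad x/M\le I(2\lambda a_M),\qquad 6M_c/M\le24I(2\lambda a_M).$$

By Lemma 1, the right side of (6) is at most $23e^{0.3}\cdot2\lambda a_M\le63\lambda a_M$. ∎

**Remark 2.** In (1), one can replace $\tilde Q=ZQ$ by $Z\bar Q$, where $\bar Q\ge Q$ is nonincreasing and $\int_0^u\bar Q\le K\psi(u)$ for $u\le1$. The same proof gives (9) with $32+20K$ in place of $51$. For weights with finite variance, the envelope $Cu^{-1/2}$ works for any $C\ge\|\tilde w^1\|_2$. The value of $Z$ is not needed.

For the converse, let $d_f=\int|f-(f,\mu)|\,d\mu$. It is positive unless $f$ is $\mu$-a.s. constant.

**Theorem 3.** Let $f\in\mathcal F$ with $d_f>0$, let $0<\eta\le1/10$, and let $a$ be a rate. For every estimator $(T_M)$ there is a function $H$, with $|H|\le\eta$ and not depending on $M$, such that

$$\limsup_{M\to\infty}\frac{|T_M-(f,\mu_H)|}{a_M}\ge\frac{\eta^2d_f}{256}\,\Lambda(a)\qquad P_H\text{-a.s.}$$

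This includes the case $\Lambda(a)=\infty$.

**Proof.** Assume $\Lambda(a)>0$, and choose positive numbers $\lambda_s<\Lambda(a)$ increasing to $\Lambda(a)$.

*Step 1: selection of scales.* We construct nondecreasing integers $n_k\to\infty$ and decreasing numbers $\epsilon_k\in(0,1)$ such that

$$\frac{\epsilon_{k+1}}{\epsilon_k}\to0,\qquad\liminf_k\frac{\epsilon_k}{a_{n_k}}\ge\Lambda(a),\qquad\sum_kn_kI(\epsilon_{k+1})<\infty,\tag{11}$$

$$\sum_k\exp\big(-n_kI(\epsilon_k)/4\big)=\infty.\tag{12}$$

The pairs are chosen in finite batches $s=1,2,\dots$. For batch $s$, put $x_j=m_jI(\lambda_s2^{-j})$. For any starting index $j_0$, the series $\sum_{j\ge j_0}e^{-x_j}$ diverges. Hence there are arbitrarily large integers $y$ with

$$\#\{j\ge j_0:x_j\le y\}\ge e^{y/2}.$$

Indeed, otherwise the series would be bounded by a constant plus $\sum_ye^{y/2}e^{-(y-1)}$.

Take such a $y=y_s\ge s$ with $y\lceil e^{y/4}\rceil\le e^{y/2}$. Keep every $y$-th of these indices until $\lceil e^{y/4}\rceil$ have been kept. Each kept index $j$ contributes the pair $(m_j,\lambda_s2^{-j})$. Start the first batch late enough that $\epsilon_1<1$. Start batch $s+1$ late enough that its first $\epsilon$ is at most $2^{-y_s}$ times the last $\epsilon$ of batch $s$.

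For $k$ in batch $s$, this construction and Lemma 1(ii) give

$$\epsilon_k\ge\lambda_sa_{n_k},\qquad\epsilon_{k+1}\le2^{-y_s}\epsilon_k,\qquad n_kI(\epsilon_k)\le y_s,\qquad n_kI(\epsilon_{k+1})\le y_s4^{-y_s}.$$

The batch contributes at most $2y_se^{y_s/4}4^{-y_s}$ to the series in (11), and at least $1$ to the series in (12). This proves both statements.

*Step 2: construction of the perturbation.* Write $\bar f=(f,\mu)$ and $t_k=\tau(I(\epsilon_k))$. Then $t_k\uparrow\infty$ and

$$E\phi_{t_k}^2=I(\epsilon_k),\qquad E[W\phi_{t_k}]=\epsilon_k.$$

For each $k$, one of the sets $\{f\ge\bar f\}$ and $\{f\le\bar f\}$ carries at least half of $E[W\phi_{t_k}]$. One of them does so along a subsequence for which (12) still holds, and (11) passes to subsequences. If necessary, replace $f$ and $T_M$ by $1-f$ and $1-T_M$. We may thus assume that $B=\{f\ge\bar f\}$ satisfies $E[W\phi_{t_k}\mathbf 1_B]\ge\epsilon_k/2$ for all $k$.

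Put $\delta=\eta d_f/16$, and discard finitely many terms so that $\epsilon_1\le\delta$. Define

$$H_0=-\frac\eta2\mathbf 1_B,\qquad h_k=\frac\eta2\mathbf 1_B\,(\phi_{t_k}-\phi_{t_{k+1}})\ge0.$$

The sums telescope to $\rho_k=\frac\eta2\mathbf 1_B\phi_{t_k}$. Hence $|H_0|+\rho_1\le\eta$ and $Eh_k^2\le E\rho_k^2\le I(\epsilon_k)/4$. By (11) and (12), Lemma 3 applies. Let $\xi$ be the sign sequence it provides.

*Step 3: separation of the targets.* For bounded $H$ and $G$, differentiation under the expectation gives

$$\frac d{ds}J(H+sG)=\frac{E\big[We^{H+sG}\,(f-J(H+sG))\,G\big]}{E[We^{H+sG}]}.\tag{13}$$

When $|H+sG|\le\eta$, the factor $e^{H+sG}/E[We^{H+sG}]$ lies in $[1/2,2]$. Along such a segment, $|J(H+G)-J(H)|\le2E[W|G|]$.

Since $E[W(f-\bar f)\mathbf 1_B]=d_f/2$, we have

$$J(H_0)-\bar f=-\frac{(1-e^{-\eta/2})\,d_f/2}{E[We^{H_0}]}\le-2\delta.$$

If $|H-H_0|\le\rho_1$, then $|J(H)-J(H_0)|\le\eta\epsilon_1\le\delta$. So $f-J(H)\ge\delta$ on $B$ for all such $H$. The function $h_k$ is nonnegative and vanishes outside $B$, and (13) therefore yields

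$$\xi_k\big(J(H_k^\xi)-J(H_{k-1}^\xi)\big)\ge\frac\delta2E[Wh_k]\ge\frac{\delta\eta}4\Big(\frac{\epsilon_k}2-\epsilon_{k+1}\Big).$$

The later signs contribute $|J(H^\xi)-J(H_k^\xi)|\le\eta\epsilon_{k+1}=o(\epsilon_k)$. For all large $k$, it follows that

$$\xi_k\big(J(H^\xi)-J(H_{k-1}^\xi)\big)\ge\frac{\delta\eta}{16}\,\epsilon_k=\frac{\eta^2d_f}{256}\,\epsilon_k.$$

Combining this with Lemma 3, we obtain $|T_{n_k}-J(H^\xi)|\ge\eta^2d_f\epsilon_k/256$ infinitely often, $P_{H^\xi}$-a.s. The second property in (11) completes the proof, with $H=H^\xi$. ∎

**Corollary 1.** For every rate $a$, the following are equivalent.

1. $\Lambda(a)<\infty$.
2. NIS with rule (1) satisfies $\mathcal E_M(f)=O(a_M)$, $P_H$-a.s., for all $f\in\mathcal F$ and $|H|\le1/10$.
3. The same holds for NIS with some deterministic sequence $M_c$.
4. For some $f\in\mathcal F$ with $d_f>0$ and some $\eta>0$, there is an estimator whose error is $O(a_M)$ with positive probability under every $P_H$ with $|H|\le\eta$.

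**Proof.** By Theorem 2, statement 1 implies 2 and 3. Each of these implies 4. By Theorem 3, statement 4 implies 1. ∎

**Corollary 2.** For every weight distribution, $1/2\le\Lambda(r)\le1$. Thus, if $d_f>0$ and $\eta>0$, no estimator has error $o(r_M)$ a.s. under all $P_H$ with $|H|\le\eta$.

**Proof.** Put $U_j=I(2^{-j})\le4^{-j}$ and $L_j=\log(1/U_j)$. All statements below concern large $j$. The integer $m_j$ is the first $M\ge16$ with $\log\log M/M\le U_j$. It follows that $4^j\le m_j\le U_j^{-2}$ and

$$\log j\le m_jU_j\le\tfrac32\log L_j.$$

For $\lambda>1$ we have $m_jI(\lambda2^{-j})\ge\lambda^2\log j$, so the series in (8) converges.

For $\lambda=1/2$, its exponents are

$$x_j=m_jU_{j+1}\le\tfrac32e^{-(L_{j+1}-L_j)}\log L_j.$$

If $x_j\le3/2$ infinitely often, the series diverges. Otherwise $L_{j+1}-L_j\le\log\log L_j\le\sqrt{L_j}$ eventually, which forces $L_j\le j^2$ eventually. Since $U_{j+1}\le U_j/4$, we obtain $x_j\le\frac34\log j$, and the series again diverges. The last claim follows from Theorem 3. ∎

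**Remark 3.** Perturbations are unavoidable in Theorem 3, because the constant estimator $(f,\mu)$ has no error under $P$. The laws $P_H$ are general importance sampling problems with random weights, and need not arise from a bootstrap filter. The theorem covers every way of processing the weighted sample, including tempering, truncation, Pareto smoothing and medians of means. It does not cover methods that exploit further structure, such as the analytic form of the proposal or smoothness of the likelihood.

### 4.5. The range $M_c\le\sqrt M$

We now return to the choices of $M_c$ allowed in [3]. Part (a) below is elementary and gives the exact a.s. constant under the hypotheses of that paper. Part (b) identifies the condition that its conclusion really requires.

**Theorem 4.** Let $\sigma_f^2=E[W^2(f(\theta)-(f,\mu))^2]$.

(a) Suppose that $W$ is bounded and $M_c\le\sqrt M$, or that $EW^2<\infty$ and $M_c=O(\log\log M)$. Then, for $f\in\mathcal F$,
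$$\limsup_{M\to\infty}\sqrt{\frac M{2\log\log M}}\ \mathcal E_M(f)=\sigma_f\quad\text{a.s.}$$

(b) If $EW^p<\infty$ for every $p$ and $M_c\le\sqrt M$, then
$$\mathcal E_M(f)=O(M^{-1/2+\epsilon})\ \text{ a.s., for all }f\in\mathcal F\text{ and }\epsilon>0.\tag{14}$$
Conversely, suppose that the observation densities are uniformly bounded and that (14) holds for $M_c=\lfloor\sqrt M\rfloor$. Then $EW^p<\infty$ for every $p$.

**Proof.** Let $Y_i=W_i(f(\theta^i)-(f,\mu))$ and $G_M=M^{-1}\sum_{k\le M_c}W_{(k)}$. Then

$$(f,\mu^M)-(f,\mu)=\frac{M^{-1}\sum_iY_i+O(G_M)}{M^{-1}\sum_iW_i+O(G_M)}.$$

For $p>1$ and $K>0$, Hölder's inequality gives

$$G_M\le\frac{KM_c}M+\Big(\frac{M_c}M\Big)^{1-1/p}\Big(\frac1M\sum_iW_i^p\mathbf 1\{W_i>K\}\Big)^{1/p}.$$

Suppose $EW^p<\infty$ and $M_c=o(M)$. Applying the strong law and then letting $K\to\infty$ gives $G_M=o((M_c/M)^{1-1/p})$ a.s. For bounded $W$ we have $G_M=O(M_c/M)$. The Hartman–Wintner law of the iterated logarithm for the $Y_i$ now proves (a) and the first half of (b).

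For the converse we may assume that $W$ is unbounded. The estimate $\ell^N$ is bounded. Hence, for large $c$, the set $A=\{p_0/q\le c\}$ satisfies $\mu(A)>0$ and $W\mathbf 1_A\le K$ for some constant $K$. Put $t=Q(M_c/(2M))$ and consider three events.

- The event $K\le W_{(M_c)}\le t$ has probability tending to one. The lower bound follows from the law of large numbers, and the upper bound from Chebyshev's inequality for the number of weights above $t$.
- The event $M^{-1}\sum_iW_i\mathbf 1_A(\theta^i)\ge\mu(A)-10KM^{-1/2}$ has probability at least $0.99$, by Chebyshev's inequality.
- The event $S_M^1(t)/M\le1-b(t)+1/M$ has probability at least $1/13$. This is Feige's inequality [22]: a sum of independent nonnegative variables, each with mean at most one, is below its mean plus one with probability at least $1/13$.

For large $M$, all three occur with probability at least $1/20$. On their intersection no weight in $A$ is changed, and

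$$\mu^M(A)\ge\frac{\mu(A)-10KM^{-1/2}}{1-b(t)+1/M}\ge\mu(A)+\mu(A)b(t)-O(M^{-1/2}).$$

So (14) forces $\beta(M_c/(2M))=O(M^{-1/2+\epsilon})$. By monotonicity, $\beta(u)=O(u^{1-2\epsilon})$ as $u\downarrow0$. Since $\beta(2u)\ge u\,(Q(u)-Q(2u))$, summing over dyadic $u$ gives $Q(u)=O(u^{-2\epsilon})$. As $\epsilon$ is arbitrary, $EW^p=\int_0^1Q^p<\infty$ for all $p$. ∎

## 5. Examples

Take $\mathsf S=(0,\infty)$ and any state-space model whose observation densities, at the observed data, lie between two positive constants. For every $N$, the weight $W$ then lies between two constant multiples of $p_0(\theta)/q(\theta)$. We write $\asymp$ for equality up to constant factors. The orders below follow from (2) and

$$v(t)=2t^{-2}\int_0^tsP(W>s)\,ds,\qquad b(t)=\int_t^\infty P(W>s)\,ds.$$

### 5.1. Polynomial tails

Let $p_0(\theta)=e^{-\theta}$ and $q(\theta)=\kappa e^{-\kappa\theta}$, with $\kappa>1$ and $\kappa\ne2$. Then $P(W>t)\asymp t^{-\kappa/(\kappa-1)}$ for large $t$. By Theorem 4(b), the conclusion of [3] fails for $M_c=\lfloor\sqrt M\rfloor$.

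Put $\gamma=\max(2,\kappa)$. We have $I(\epsilon)\asymp\epsilon^\gamma$, so a rate is attainable in the sense of Corollary 1 exactly when

$$\sum_j\exp(-Cm_j2^{-\gamma j})<\infty\quad\text{for some }C>0.$$

The rate $M^{-1/\gamma}$ fails this test. The choice $M_c=\lceil3\log\log M\rceil$ attains $(\log\log M/M)^{1/\gamma}$ without knowledge of $\kappa$.

For $\kappa>2$, standard importance sampling is strictly slower. The second Borel–Cantelli lemma gives $\limsup_MW_M/(M\log M)^{1-1/\kappa}=\infty$. The same then holds with $|\sum_{i\le M}(W_i-1)|$ in place of $W_M$. For $f=\mathbf 1_{(0,1]}$, the variables $W_if(\theta^i)$ are bounded, so their average has error $O(\sqrt{\log\log M/M})$. The denominator therefore dominates, and for $M_c=1$,

$$\limsup_{M\to\infty}\frac{\mathcal E_M(f)}{M^{-1/\kappa}(\log M)^{1-1/\kappa}}=\infty\quad\text{a.s.}$$

### 5.2. Weights with no moment above the first

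Let $p_0(\theta)=(1+\theta)^{-2}$ and $q(\theta)=e^{-\theta}$. Then $P(W>t)\asymp1/(t\log^2t)$, which gives $\psi(u)\asymp1/\log(1/u)$ and $\log(1/I(\epsilon))\asymp1/\epsilon$ near zero. The series in (8) converges for some $\lambda$ exactly when $\liminf_j2^{-j}\log m_j>0$. The attainable rates are therefore those with $\liminf_Ma_M\log M>0$.

## 6. Conclusion

We have characterised the almost sure error rates of importance sampling with unbiased random weights by the series test (8), with no condition on the tail of the weights. Clipping is sufficient for all of them. If any estimator based on the weighted samples achieves a rate on a neighbourhood of the sampling distribution, then NIS with the envelope rule achieves it too. When nothing is known about the tail, clipping about $3\log\log M$ weights gives the rate $\psi(\log\log M/M)$, whose order cannot be improved. The numerical constants in Theorems 2 and 3 do not match, and we have not tried to optimise them.
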